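\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathsf{A}}
\newcommand{\Ain}{\mathsf{A}_{\rm in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\Rlin}{R_{\rm lin}}
\newcommand{\hw}{\hat\omega}

\begin{document}

\title{The Limits of Pairwise Fusion for Clustered Federated Learning\\ in a High-Dimensional Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study asks how much fusion-penalized federated learning can gain from a better penalty. We consider $m$ devices in $L$ equal clusters with equidistant centers. Each device holds $n$ samples of a $d$-dimensional linear model with orthogonal design and Gaussian noise of variance $\sigma^2$, and $m,d\to\infty$ with $\log m=o(d)$. Write the distance between centers as $\beta\sigma\sqrt{2d/n}$, and measure squared error relative to local training. Over all nondecreasing penalties on pairwise Euclidean distances, even penalties chosen with knowledge of the truth, the smallest error of a global minimizer is
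$\frac{\beta^2}{1+\beta^2}(1-\beta/\sqrt L)_+^2+O(L^{-1/2})$.
Over concave penalties it is $\frac{\beta^2}{1+\beta^2}(1-\beta^2/L)_+ +O(L^{-1/3})$. At the least favorable separation, the best pairwise penalty removes only a fraction $3L^{-1/3}+O(L^{-1/2})$ of the error of local training, although $L$-means removes almost all of it. The obstruction persists for nondecreasing penalties on the distances among $k$ devices at a time. The error can vanish at every separation if and only if $k>L$, and the gain at the least favorable separation tends to zero when $k/L\to0$.
\end{abstract}

\section{Introduction}

In clustered federated learning (FL), the optimal models of $m$ devices take only $L$ distinct values, and the grouping is unknown. With equal clusters, knowing the grouping would divide the squared error of local training by $m/L$. Methods of $K$-means type pursue this gain but need $L$ as an input \cite{Ghosh}. Yu, Liu, Wang and Sun \cite{Yu} avoid that input in their Fusion Penalized Federated Clustering (FPFC), which minimizes
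\begin{equation}\label{eq:F}
F(\omega)=\sum_{i=1}^m f_i(\omega_i)+\frac1{2m}\sum_{i=1}^m\sum_{j=1}^m g(\|\omega_i-\omega_j\|).
\end{equation}
Here $f_i$ is the loss of device $i$, and $g$ is the SCAD penalty \cite{Fan} or a smoothed version of it. For a linear model, their Theorem 3 provides an accurate local minimizer when the minimal distance $b$ between cluster centers is large. With equal clusters, a fixed noise level and $n$ samples of dimension $d$ per device, its hypotheses require $b\gg\sqrt{mLd\log(mn)/n}$. They also compare the squared, Lasso and SCAD penalties on an example, in which only SCAD finds the clusters.

This raises the question of how far the guarantee can be pushed by changing $g$. We answer it for all nondecreasing penalties at once. Our model has orthogonal designs, Gaussian noise and equal clusters, with $m,d\to\infty$ and $\log m=o(d)$. The lower bounds use equidistant centers and concern global minimizers. In this model the FPFC objective with its recommended shape parameter is strictly convex, so they cover its only stationary point.

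Let $\beta=b/(\sigma\sqrt{2d/n})$, and let $R$ be the squared error divided by that of local training. Our contributions are as follows.

\begin{itemize}
\item We prove a lower bound on $R$ for every nondecreasing $g$, with no continuity or curvature assumption and with arbitrary dependence on the data. It shows that $R\to0$ is impossible when $\beta<\sqrt{L-1}$. A reweighted SCAD penalty achieves $R\to0$ when $\beta>4+\sqrt{L+6}$. So for this goal the factor $\sqrt{m\log(mn)}$ above can be removed, while the factor $\sqrt{Ld/n}$ cannot.

\item We determine the best error below the threshold. For $\beta=\kappa\sqrt L$ and $L\to\infty$, it tends to $(1-\kappa)_+^2$ over nondecreasing penalties and to $(1-\kappa^2)_+$ over concave ones. A step function attains the first curve, and a reweighted SCAD penalty attains the second. At half the threshold, concavity therefore triples the error.

\item We show that pairwise fusion misses the minimax rate by an unbounded factor. For every $L\ge2$ there is a separation at which all nondecreasing penalties have $R\ge(1-1/L)(1-L^{-1/3})^3-o(1)$, whereas $L$-means has $R=O(L/m+L/d)$. The leading gain $3L^{-1/3}$ is sharp for equidistant centers.

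\item We extend the obstruction to nondecreasing penalties on the distances within $k$-tuples of devices. If $k/L$ is small, there is a separation at which all of them have $R$ close to $1$. Vanishing error at every separation becomes possible exactly at $k=L+1$.
\end{itemize}

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 describes the comparison argument behind the lower bounds. Section 5 states the results, and Section 6 discusses their scope. All proofs are in the appendix.

\section{Related work}

\subsection{Heterogeneous federated learning}

Ghosh et al.\ \cite{Ghosh} and Duan and Wang \cite{Duan} give error bounds for clustered methods that use the number of clusters. FedAMP \cite{Huang} penalizes an increasing function of squared pairwise distances, so its objective has the form \eqref{eq:F}.

The work closest in spirit to ours is that of Tian, Li and Avella Medina \cite{Tian}. They prove that several whole families of multi-task regularizers lose a factor $\sqrt d$ when some tasks are contaminated. Their obstruction comes from adversarial tasks. Ours arises with clean data and comes from the number of clusters.

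\subsection{Clustering via pairwise fusion penalty}

For the convex penalty $g(t)=\lambda t$ \cite{Hocking}, Jiang, Vavasis and Zhai \cite{Jiang} give recovery conditions for Gaussian mixtures. Dunlap and Mourrat \cite{Dunlap} show that the same penalty fails to separate nearby balls. For concave penalties, the standard guarantee goes back to Ma and Huang \cite{Ma} and says that the oracle estimator is a local minimizer. Stokell, Shah and Tibshirani \cite{Stokell} point out how different this is from a global guarantee. They also observe that all-pairs penalties favor groups of unequal size.

Two recent papers study the rates of coordinatewise fusion. She, Hu and Sun \cite{She}, building on \cite{SheCRL}, note that the available error bounds exceed the minimax rate even for the $\ell_0$ penalty. Li and Li \cite{Li} show that convex fusion attains the minimax rate when complexity is measured by the number of coefficients that differ from a common value.

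We know of no earlier lower bound on the error of \eqref{eq:F} that holds for all penalty shapes, and of no earlier determination of the best achievable error.

\medskip\noindent\textbf{Notations.} For $v=(v_1,\dots,v_m)$, write $v_{ij}=v_i-v_j$. Let $\bar v$ be the overall mean and $\bar v_l$ the mean over cluster $l$. The symbol $\A$ denotes the average over all $m^2$ ordered pairs $(i,j)$, and $\Ain$ the average over the $m^2/L$ pairs within clusters. With $\|v\|_m^2=\frac2m\sum_i\|v_i\|^2$, we have
\begin{equation}\label{eq:anova}
\|v\|_m^2=\A\|v_{ij}\|^2+2\|\bar v\|^2=\Ain\|v_{ij}\|^2+\frac2L\sum_{l=1}^L\|\bar v_l\|^2 .
\end{equation}

\section{Clustered federated learning via monotone fusion}

Device $i$ observes $y_i=X_i\omega_i^*+\tau_i\in\mathbb R^n$ and uses the loss $f_i(\omega_i)=\frac1n\|y_i-X_i\omega_i\|^2$. In cluster $l$ we have $\omega_i^*=\alpha_l$, and we put $b=\min_{l\ne l'}\|\alpha_l-\alpha_{l'}\|$.

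\begin{assumption}[Model]\label{as:model}
Every cluster has $m/L$ devices, $X_i^\top X_i=nI_d$, and the $\tau_i\sim\mathcal N(0,\sigma^2I_n)$ are independent. The numbers $L\ge2$ and $\beta=b/(\sigma\sqrt{2d/n})>0$ are fixed, while $m,d\to\infty$ with $\log m=o(d)$.
\end{assumption}

\begin{assumption}[Equidistant centers]\label{as:simplex}
$\|\alpha_l-\alpha_{l'}\|=b$ for all $l\ne l'$.
\end{assumption}

We choose units so that $2\sigma^2d/n=1$, which makes $b=\beta$. This does not change any of the penalty classes below. The local estimates are
\[
z_i=X_i^\top y_i/n=\omega_i^*+e_i,\qquad e_i\sim\mathcal N\big(0,I_d/(2d)\big),
\]
and $f_i(\omega_i)$ equals $\|\omega_i-z_i\|^2$ plus a constant. The relative error is
\[
R(\omega)=\|\omega-\omega^*\|_m^2 .
\]
Local training has $R(z)\to1$, and averaging within the true clusters has expected relative error $L/m$.

\begin{definition}[Monotone penalty of order $k$]\label{def:pen}
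For fixed $k\ge2$, let $g:[0,\infty)^{\binom k2}\to[0,\infty]$ be lower semicontinuous and nondecreasing in each argument, with $g(0)=0$. Let $I_1,\dots,I_k$ be independent uniform elements of $\{1,\dots,m\}$, and define
\[
\Pen(\omega)=\E\, g\big((\|\omega_{I_p}-\omega_{I_{p'}}\|)_{p<p'}\big),\qquad
\Phi_g(\omega)=\|\omega-z\|_m^2+\Pen(\omega).
\]
A \emph{pairwise} penalty is one of order $2$. A \emph{concave} penalty is a pairwise penalty that is finite and concave.
\end{definition}

For $k=2$, $\Phi_g$ equals $2F/m$ up to an additive constant. Tuning parameters and weights common to all pairs are part of $g$. Global minimizers exist because $\Phi_g$ is lower semicontinuous and coercive. We write $P_a(\cdot,\lambda)$ for the SCAD penalty, defined for $a>1$ by $P_a(0,\lambda)=0$ and
\[
P_a'(t,\lambda)=\min\{\lambda,\ (a\lambda-t)_+/(a-1)\}.
\]

\begin{remark}[\textbf{The FPFC objective}]\label{rem:convex}
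For SCAD and for the smoothed SCAD of \cite{Yu}, the function $g(t)+t^2/(2(a-1))$ is convex and nondecreasing. By \eqref{eq:anova}, $\Phi_g$ is then strictly convex whenever $a>3/2$, which includes the value $a=3.7$ used in \cite{Yu}. Its only stationary point is the global minimizer.
\end{remark}

\section{Comparison with cluster-blind shrinkage}

The lower bounds compare a minimizer with the estimators
\[
\omega^{(\mu)}_i=\bar z+\mu(z_i-\bar z),\qquad 0\le\mu\le1,
\]
which interpolate between one global model and local training. The statements of this section are deterministic and hold for any distinct points $z_i$. Put
\[
T_{ij}=\|z_{ij}\|,\qquad D=\max_{i,j}T_{ij},\qquad V=\A T_{ij}^2,\qquad \eta=V/D^2<1 .
\]

\begin{lemma}\label{lem:hull}
For a monotone penalty of any order, every global minimizer $\hw$ has mean $\bar z$, and each $\hw_i$ lies in the convex hull of $z_1,\dots,z_m$.
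\end{lemma}

\begin{lemma}\label{lem:compare}
If $\Phi_g(\hw)\le\min_\mu\Phi_g(\omega^{(\mu)})$, then for every $u\ge0$,
\[
\Phi_g(\hw)\le \eta(D-u)_+^2+g(u,\dots,u).
\]
\end{lemma}

For a pairwise penalty, take $u$ to be the distance between a random pair of the fitted models. The expectation of $g(u)$ is then exactly $\Pen(\hw)$, so the unknown penalty cancels. This leaves a geometric constraint.

\begin{proposition}[Alignment]\label{pro:align}
Let $g$ be pairwise and let $\hw$ be as in Lemma \ref{lem:compare}. Let $\hw_{ij}^\perp$ be the component of $\hw_{ij}$ orthogonal to $z_{ij}$. Then
\[
\A\|\hw_{ij}^\perp\|^2\le\frac{\A(T_{ij}-\eta D)_+^2}{1-\eta}.
\]
\end{proposition}

When there are many equidistant clusters, most pairs of local estimates are at nearly the maximal distance $D$, and the right side is small. Fusion can then shorten the differences $z_{ij}$ but can hardly turn them. Removing the noise requires turning them toward $\omega_{ij}^*$.

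\section{Theoretical guarantees}

All statements hold on an event whose probability tends to one and which does not depend on the penalty. In the lower bounds, the $o(1)$ terms are uniform over penalties and minimizers. The penalty may therefore be chosen after seeing both the data and $\omega^*$.

\subsection{Lower bounds for pairwise penalties}

\begin{theorem}\label{thm:mon}
Under Assumptions \ref{as:model} and \ref{as:simplex}, every global minimizer for every monotone pairwise penalty satisfies
\[
R(\hw)\ge\Big(1-\frac1L\Big)\frac{\beta^2}{1+\beta^2}\bigg(1-\sqrt{\frac{1+\beta^2}{L}}\bigg)_+^2-o(1).
\]
The same bound holds for every $\hw$ with $\Phi_g(\hw)\le\min_\mu\Phi_g(\omega^{(\mu)})$.
\end{theorem}

The last sentence covers any descent method started from the best point of the shrinkage path. It also shows that, for $\beta^2<L-1$, a local minimizer with vanishing error has a larger objective value than some $\omega^{(\mu)}$.

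\begin{theorem}\label{thm:conc}
Under Assumptions \ref{as:model} and \ref{as:simplex}, every global minimizer for every concave penalty satisfies
\[
R(\hw)\ge1-\frac{1+\beta^2}{L}-\frac5{\beta^2}-o(1).
\]
\end{theorem}

\subsection{Penalties that attain the bounds}

Define
\[
\kappa=\frac{\beta}{\sqrt L},\qquad \kappa_-=\frac{(\beta-4)_+}{\sqrt{L+6}},\qquad \Rlin=\frac{\beta^2}{1+\beta^2}.
\]
For large $L$, $\Rlin$ is approximately the error of the best estimator $\omega^{(\mu)}$.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:model} hold and fix $s\in[0,1)$. The following statements hold for every global minimizer.
\begin{enumerate}
\item[(a)] If $1-s<\kappa_-$ and $g(t)=L\kappa_-^2\,\mathbf 1\{t>s\}$, then $R(\hw)\to s^2$.
\item[(b)] If $1-s^2+2\epsilon\le\kappa_-^2$ for some $\epsilon\in(0,1]$, let $\lambda=s+\epsilon$, $a=(1+\epsilon)/\lambda$ and $g=2(a-1)L\,P_a(\cdot,\lambda)$. Then $R(\hw)\to s^2$.
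\end{enumerate}
If Assumption \ref{as:simplex} also holds, then so do the following.
\begin{enumerate}
\item[(c)] Take $g$ and $s$ as in (a), or take $g=0$ and $s=1$. For $\mu\in(0,1]$, the penalty $g_\mu(t)=\mu g(t/\mu)+(\mu^{-1}-1)t^2$ gives
$R(\hw)\to\mu^2s^2+(1-\mu)^2(1-1/L)\beta^2$.
\item[(d)] The Lasso penalty $g(t)=2t/\sqrt{1+\beta^2}$ gives $R(\hw)\le\Rlin+2/L+o(1)$.
\end{enumerate}
\end{theorem}

Let $R^*_{\rm mon}$ be the infimum of $R(\hw)$ over all monotone pairwise penalties and their global minimizers. Define $R^*_{\rm conc}$ in the same way for concave penalties.

\begin{corollary}\label{cor}
Under Assumptions \ref{as:model} and \ref{as:simplex}, there is an absolute constant $C$ such that
\begin{align}
\big|R^*_{\rm mon}-\Rlin\,(1-\kappa)_+^2\big|&\le CL^{-1/2}+o(1),\label{eq:c1}\\
\big|R^*_{\rm conc}-\Rlin\,(1-\kappa^2)_+\big|&\le CL^{-1/3}+o(1).\label{eq:c2}
\end{align}
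The least favorable separations behave as follows.
\begin{enumerate}
\item[(i)] At $\beta^2=L^{1/3}-1$, we have $R^*_{\rm mon}\ge(1-1/L)(1-L^{-1/3})^3-o(1)$. For every $\beta$, we have $R^*_{\rm mon}\le1-3L^{-1/3}+CL^{-1/2}+o(1)$.
\item[(ii)] At $\beta^4=5L$, we have $R^*_{\rm conc}\ge1-2\sqrt{5/L}-1/L-o(1)$. For every $\beta$, we have $R^*_{\rm conc}\le1-L^{-1/2}+CL^{-3/4}+o(1)$.
\end{enumerate}
All the upper bounds are achieved by nonrandom penalties that depend only on $L$, $\beta$ and the unit $\sigma\sqrt{2d/n}$.
\end{corollary}

\begin{remark}[\textbf{Choice of the penalty}]
For $1\ll\beta\ll\sqrt L$, neither class improves appreciably on local training, although the clusters are much farther apart than they are wide. For fixed $\kappa\in(0,1)$ and large $L$, a reweighted SCAD penalty is asymptotically optimal among concave penalties. A step function does strictly better. Its advantage is that it charges nothing for distances up to $s$, so it can spend its whole height on keeping within-cluster distances below $s$.
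\end{remark}

\subsection{Penalties of higher order}

One might try to escape these bounds by penalizing triples or larger tuples of devices. The next theorem shows that the order would have to grow in proportion to $L$.

\begin{theorem}\label{thm:order}
Let Assumption \ref{as:model} hold. In (a) and (b), let Assumption \ref{as:simplex} hold as well, and let $\hw$ be any global minimizer for any monotone penalty of order $k$.
\begin{enumerate}
\item[(a)] If $k\le L$ and $\pi_k=\prod_{p=1}^{k-1}(1-p/L)$, then
\[
\sqrt{R(\hw)}\ge\frac{\beta(\pi_k-\beta)}{2+\pi_k\sqrt k}-o(1).
\]
\item[(b)] For every $k$,
\[
\sqrt{R(\hw)}\ge\sqrt{\Rlin}-5\sqrt{1+\beta^2}\,(k/L)^{1/10}-o(1).
\]
In particular, if $k<L$ and $1+\beta^2=(L/k)^{1/15}$, then $R(\hw)\ge1-12(k/L)^{1/15}-o(1)$.
\item[(c)] There is a monotone penalty of order $L+1$, independent of $\beta$, all of whose global minimizers satisfy $R(\hw)\le64L(1/m+1/d)$.
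\end{enumerate}
\end{theorem}

Taking $\beta=\pi_k/2$ in (a) and comparing with (c), we see that the error can vanish at every separation if and only if $k\ge L+1$. The penalty in (c) is the $L$-means constraint, and its analysis is the standard low-rank argument (see, e.g., \cite{Loffler}). Part (b) says that, at a fixed separation, no penalty of order $o(L)$ is asymptotically better than linear shrinkage. We have not optimized its exponents.

\section{Conclusion}

In a high-dimensional Gaussian model with equal and equidistant clusters, we found the best error that monotone or concave pairwise fusion can achieve, up to terms that vanish as $L$ grows. Vanishing relative error requires a separation of $(1+o_L(1))\,\sigma\sqrt{2Ld/n}$, and penalties of order $o(L)$ remain no better than linear shrinkage at fixed $\beta$.

These are limits of the penalized objective and not of the statistical problem. For fixed $\beta>0$, thresholding the distances $T_{ij}$ already identifies the clusters. Accordingly, the bounds do not apply to data-dependent weights on individual pairs, or to a second stage that regroups and refits, such as the final thresholding step of \cite{Yu}. Nor do they cover coordinatewise penalties or arbitrary local minimizers. We give no algorithm for the nonconvex problems in Theorems \ref{thm:upper} and \ref{thm:order}(c). Sharp curves for general designs and for orders $k\ge3$ remain open.

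\appendix
\part*{\Large Appendix}

\section{Notations and preparation}

Throughout, $\rho=\sqrt{1+\beta^2}$, $q=1-1/L$ and $t_{ij}=\|\hw_{ij}\|$. A \emph{cross pair} consists of two devices from different clusters.

\subsection{The high-probability event}

Under Assumption \ref{as:simplex}, we translate the problem so that the $\alpha_l$ are orthogonal with $\|\alpha_l\|^2=\beta^2/2$. This is possible once $d\ge L$, and it changes neither the objective values nor the errors.

Let $Q$ be the orthogonal projection onto the span of the $\alpha_l$, and let $P=I-Q$. Gaussian and chi-square tail bounds and a union bound show that, with probability tending to one,
\begin{equation}\label{eq:event}
\max_i\Big|\|e_i\|^2-\tfrac12\Big|+\max_{i\ne j}|\langle e_i,e_j\rangle|+\max_i\|Qe_i\|=O\Big(\sqrt{\tfrac{\log m}{d}}\Big)=o(1).
\end{equation}
A $d\times m$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt d+x$ with probability at most $e^{-x^2/2}$ \cite{DS}. We may therefore also assume that the matrix $e$ with columns $e_i$ satisfies
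\begin{equation}\label{eq:op}
\|e\|_{\rm op}^2\le4(m+d)/d .
\end{equation}
We work on this event from now on.

By \eqref{eq:event}, $\|\bar e_l\|=o(1)$. Moreover, $T_{ij}=1+o(1)$ for distinct devices in one cluster, and $T_{ij}\ge\rho-o(1)$ for cross pairs. Under Assumption \ref{as:simplex}, cross pairs have $T_{ij}=\rho+o(1)$, and so
\begin{equation}\label{eq:limits}
D\to\rho,\qquad V\to1+q\beta^2,\qquad (1-\eta)D^2\to\beta^2/L .
\end{equation}
In that case Lemma \ref{lem:hull} also shows that $t_{ij}$ and $R(\hw)$ are bounded uniformly over all global minimizers.

\subsection{Proof of Lemma \ref{lem:hull}}

A common translation of the $\hw_i$ leaves the penalty unchanged. By \eqref{eq:anova}, the loss is uniquely smallest when the mean is $\bar z$. Projecting every $\hw_i$ onto the convex hull increases no pairwise distance. It strictly reduces $\|\hw_i-z_i\|$ for each $\hw_i$ outside the hull. \qed

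\subsection{Proof of Lemma \ref{lem:compare}}

Take $\mu=\min\{1,u/D\}$. All pairwise distances in $\omega^{(\mu)}$ are at most $u$, and its loss is $(1-\mu)^2V=\eta(D-u)_+^2$. \qed

\subsection{Proof of Proposition \ref{pro:align}}

Apply Lemma \ref{lem:compare} with $u=t_{ij}$ and average over $(i,j)$. The term $\Pen(\hw)$ is finite, since $\Phi_g(\hw)\le\Phi_g(\omega^{(0)})=V$, and it cancels. With \eqref{eq:anova} we obtain
\[
\A\|\hw_{ij}-z_{ij}\|^2\le\eta\,\A(D-t_{ij})_+^2 .
\]
Let $x_{ij}=\min\{D,\|\hw_{ij}-\hw_{ij}^\perp\|\}$. Then $(D-t_{ij})_+\le D-x_{ij}$. Since $T_{ij}\le D$, we also have
\[
\|\hw_{ij}-z_{ij}\|^2\ge\|\hw_{ij}^\perp\|^2+(T_{ij}-x_{ij})^2 .
\]
Using $\eta D^2=\A T_{ij}^2$, we get
\[
\A\|\hw_{ij}^\perp\|^2\le\A\big[\eta(D-x_{ij})^2-(T_{ij}-x_{ij})^2\big]
=\A\big[2x_{ij}(T_{ij}-\eta D)-(1-\eta)x_{ij}^2\big].
\]
Maximizing each term over $x_{ij}\ge0$ proves the claim. \qed

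\section{Proof of Theorem \ref{thm:mon}}

By \eqref{eq:limits}, $\eta D\to(1+q\beta^2)/\rho$. This limit is at least $1$, because $\rho\le1+\beta^2/2$ and $q\ge1/2$. Pairs within a cluster thus contribute $o(1)$ to the bound of Proposition \ref{pro:align}. Each cross pair contributes at most $(1-\eta)D^2$, and cross pairs make up a fraction $q$ of all pairs. Hence
\[
\A\|\hw_{ij}^\perp\|^2\le q\beta^2/L+o(1).
\]
For a cross pair, $\langle\omega^*_{ij},z_{ij}\rangle=\beta^2+o(1)$. The component of $\omega_{ij}^*$ orthogonal to $z_{ij}$ therefore has squared norm $\beta^2-\beta^4/\rho^2+o(1)=\beta^2/\rho^2+o(1)$.

Project each $\hw_{ij}-\omega^*_{ij}$ onto the orthogonal complement of $z_{ij}$, and use the triangle inequality for the average over pairs:
\[
\sqrt{R(\hw)}\ge\big(\A\|\hw_{ij}-\omega^*_{ij}\|^2\big)^{1/2}\ge\sqrt q\,\frac\beta\rho-\sqrt q\,\frac\beta{\sqrt L}-o(1).
\]
Taking positive parts and squaring gives the theorem. Only the hypothesis of Lemma \ref{lem:compare} was used. \qed

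\section{Proof of Theorem \ref{thm:conc}}

The bound is negative for $\beta<2$, so assume $\beta\ge2$. Put
\[
\xi_{ij}=\|Q\hw_{ij}\|,\qquad \zeta_{ij}=\|P\hw_{ij}\|,\qquad w_{ij}=\|Q\hw_{ij}-\omega^*_{ij}\|,\qquad u_{ij}=\xi_{ij}^2/t_{ij},
\]
with $u_{ij}=0$ if $t_{ij}=0$. Let $Z=\A\zeta_{ij}^2$ and $W=\A w_{ij}^2$, so that $R(\hw)\ge Z+W$. By Lemma \ref{lem:hull}, each $P\hw_i$ lies in the convex hull of the points $Pe_j$. Hence $\zeta_{ij}\le1+o(1)$.

\paragraph{Step 1: a first-order condition.}
Replace $\hw_i$ by $\hw_i+\epsilon P(\hw_i-\bar z)$, which preserves the mean, and put $\epsilon'=\epsilon+\epsilon^2/2$. Dropping the indices, the new distance of a pair is
\[
\sqrt{t^2+2\epsilon'\zeta^2}\le t+\epsilon'(t-u).
\]
Since $g$ is nondecreasing and concave, its value at the new distance is at most $g(t)+\epsilon'[g(t)-g(u)]$. Letting $\epsilon\downarrow0$ in the optimality of $\hw$ gives
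\[
2\A\langle z_{ij}-\hw_{ij},P\hw_{ij}\rangle\le\A[g(t_{ij})-g(u_{ij})].
\]

\paragraph{Step 2: cancelling the penalty.}
Lemma \ref{lem:compare} with $u=u_{ij}$, averaged over pairs, gives
\[
\A\|\hw_{ij}-z_{ij}\|^2+\A[g(t_{ij})-g(u_{ij})]\le\A(D-u_{ij})_+^2 .
\]
We combine this with Step 1 and the identity
\[
\|\hw_{ij}-z_{ij}\|^2+2\langle z_{ij}-\hw_{ij},P\hw_{ij}\rangle=\|Pz_{ij}\|^2-\zeta_{ij}^2+\|Q(\hw_{ij}-z_{ij})\|^2 .
\]
By \eqref{eq:event}, the result is
\begin{equation}\label{eq:concave}
1-Z+W\le\A(\rho-u_{ij})_+^2+o(1).
\end{equation}

\paragraph{Step 3: bounding the right side.}
Pairs within clusters contribute at most $\rho^2/L$. For a cross pair, $\zeta\le1+o(1)$ implies $\xi-u\le\varphi(\xi)+o(1)$, where
\[
\varphi(\xi)=\xi-\frac{\xi^2}{\sqrt{1+\xi^2}}=\frac{\xi}{\sqrt{1+\xi^2}\,(\sqrt{1+\xi^2}+\xi)}\le\frac1{2\sqrt{1+\xi^2}} .
\]
Since $\beta\le\xi+w$, we have $\beta\varphi(\xi)\le(1+w)/2$. Therefore
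\[
\rho-u=(\rho-\beta)+(\beta-\xi)+(\xi-u)\le\frac1{2\beta}+w+\frac{1+w}{2\beta}+o(1)\le\frac54w+\frac1\beta+o(1).
\]
By Cauchy--Schwarz and $\frac{25}{32}+\frac15<1$, it follows that $(\rho-u)_+^2\le2w^2+5/\beta^2+o(1)$. Now \eqref{eq:concave} reads
\[
1-Z+W\le\rho^2/L+2W+5/\beta^2+o(1).
\]
This is the claimed lower bound on $Z+W$. \qed

\section{Proof of Theorem \ref{thm:upper}}

Parts (a) and (b) follow from a lemma showing that the problem splits across clusters.

\begin{lemma}\label{lem:split}
Let Assumption \ref{as:model} hold. Let $h$ be a monotone pairwise penalty with $h(t)=c$ for $t\ge2$, where $0<c\le\kappa_-^2$. Suppose that $\psi(t)=(1-t)^2+h(t)$ has the unique minimizer $s$ on $[0,\infty)$, with $s<1$. Then every global minimizer for $g=Lh$ has cluster means $\bar z_l$ and satisfies $\Ain t_{ij}^2\to s^2$ and $R(\hw)\to s^2$.
\end{lemma}

\begin{proof}
Note that $\beta>4$, and that $T_{ij}\ge\beta$ for all cross pairs once $m$ is large. Let $v=\hw-z$, and put
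\[
\theta=\frac{\beta-4}2,\qquad B=\{i:\|v_i\|>\theta\},\qquad S=\frac2m\sum_{i\in B}\|v_i\|^2 .
\]

We first show that $B$ is empty. Otherwise, reset $\hw_i$ to $z_i$ for every $i\in B$. The loss falls by $S>0$. Call a pair \emph{close} if $t_{ij}<2$. Only close pairs that meet $B$ can have their penalty increased, each by at most $Lc$. We count these ordered pairs.

Two devices outside $B$ from different clusters are at distance at least $\beta-2\theta=4$, so no device is close to both. Hence at most $2|B|m/L$ close pairs have exactly one end in $B$. At most $|B|m/L$ pairs lie in $B$ and in a single cluster. A close cross pair inside $B$ has $\|v_{ij}\|>\beta-2$, and $\sum_{i,j\in B}\|v_{ij}\|^2\le m^2S$. There are thus at most $m^2S/(\beta-2)^2$ such pairs.

Since $|B|/m\le2S/(\beta-4)^2$, the penalty rises by at most
\[
Lc\Big[\frac{3|B|}{mL}+\frac S{(\beta-2)^2}\Big]<cS\,\frac{L+6}{(\beta-4)^2}\le S .
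\]
This contradicts optimality. So $B=\emptyset$, and all cross pairs have $t_{ij}\ge4$.

Define $\Psi(\omega)=\|\omega-z\|_m^2+\Ain h(\|\omega_{ij}\|)$. Then $\Phi_g\le\Psi+(L-1)c$ everywhere, with equality at $\hw$. Hence $\hw$ minimizes $\Psi$, and by \eqref{eq:anova} its cluster means are $\bar z_l$. Within clusters we have $t_{ij}\le T_{ij}+2\theta\le\beta$, and so
\[
\Psi(\hw)\ge\Ain\big[(T_{ij}-t_{ij})^2+h(t_{ij})\big]=\Ain\psi(t_{ij})-o(1).
\]
Let $D_{\rm in}=1+o(1)$ be the largest $T_{ij}$ within a cluster. The point $\omega_i=\bar z_l+s(z_i-\bar z_l)/D_{\rm in}$, for $i$ in cluster $l$, has
\[
\Psi(\omega)\le(D_{\rm in}-s)^2+h(s)=\psi(s)+o(1).
\]
Thus $\Ain[\psi(t_{ij})-\psi(s)]\to0$. The function $\psi$ is lower semicontinuous with a unique minimizer on $[0,\beta]$, so $\Ain t_{ij}^2\to s^2$. Finally, \eqref{eq:anova} gives $R(\hw)=\Ain t_{ij}^2+\frac2L\sum_l\|\bar e_l\|^2\to s^2$.
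\end{proof}

\paragraph{Part (a).}
Take $h(t)=\kappa_-^2\mathbf 1\{t>s\}$. Then $\psi$ is strictly decreasing on $[0,s]$. For $t>s$ we have $\psi(t)\ge\kappa_-^2>(1-s)^2=\psi(s)$. Lemma \ref{lem:split} applies.

\paragraph{Part (b).}
Take $h=2(a-1)P_a(\cdot,\lambda)$, so that $h'(t)=2\min\{1-s,(1+\epsilon-t)_+\}$. For $t\ge1+\epsilon$, the function $h$ equals $1-s^2+2\epsilon(1-s)\le\kappa_-^2$. The derivative $\psi'(t)$ equals $2(t-s)$ up to $s+\epsilon$, then $2\epsilon$ up to $1+\epsilon$, and then $2(t-1)$. So $s$ is the unique minimizer of $\psi$, and Lemma \ref{lem:split} applies.

\paragraph{Part (c).}
If $\omega$ has mean $\bar z$, expanding the squares gives
\[
\Phi_{g_\mu}\big(\bar z+\mu(\omega-\bar z)\big)=\mu\Phi_g(\omega)+(1-\mu)V .
\]
The minimizers for $g_\mu$ are therefore the points $\bar z+\mu(\hw-\bar z)$, where $\hw$ minimizes $\Phi_g$. Such a $\hw$ has cluster means $\bar z_l$ and satisfies $\Ain t_{ij}^2\to s^2$, also when $g=0$ and $s=1$. The claim follows from the second identity in \eqref{eq:anova} and from $\frac2L\sum_l\|\alpha_l-\bar\alpha\|^2=q\beta^2$, where $\bar\alpha$ is the mean of the centers.

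\paragraph{Part (d).}
Let $\mu=\beta^2/\rho^2$. By (c) with $g=0$, we have $R(\omega^{(\mu)})\le\Rlin+o(1)$. For the inner product of $\|\cdot\|_m$, the Lasso objective is $2$-strongly convex. Its gradient at $\omega^{(\mu)}$ has components
\[
\Delta_i=\frac2{\rho^2m}\sum_{j\ne i}(\rho-T_{ij})\frac{z_{ij}}{T_{ij}},\qquad
\|\Delta_i\|\le\frac{2(\rho-1)}{\rho^2L}+o(1)\le\frac1{2L}+o(1).
\]
Hence $\|\hw-\omega^{(\mu)}\|_m\le\|\Delta\|_m/2\le1/(2L)+o(1)$, and the triangle inequality gives the claim. \qed

\section{Proof of Corollary \ref{cor}}

We omit the $o(1)$ terms, and all $O(\cdot)$ constants are absolute. For $\kappa\le1$ we have $\kappa_-\ge\kappa(1-3/L)-4/\sqrt L$. Since $\kappa_-\le\kappa$ and $\kappa_-$ is nondecreasing in $\beta$,
\begin{equation}\label{eq:kappa}
0\le\min\{1,\kappa\}-\min\{1,\kappa_-\}\le7/\sqrt L\qquad\text{for all }\beta .
\end{equation}

\paragraph{Monotone penalties.}
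Let $s_0=(1-\kappa_-)_+$. Apply Theorem \ref{thm:upper}(c) with $\mu=\beta^2/(s^2+\beta^2)$ and $s$ slightly above $s_0$, or with $s=1$ if $\kappa_-=0$. This gives an error at most $U+1/L$, where $U=s_0^2\beta^2/(s_0^2+\beta^2)$. Moreover,
\[
U-s_0^2\Rlin\le\frac{1-s_0^2}{1+\beta^2}\le\frac{2\kappa}{1+\beta^2}\le L^{-1/2}.
\]
Together with \eqref{eq:kappa}, this proves the upper half of \eqref{eq:c1}. The lower half follows from Theorem \ref{thm:mon} and $\rho/\sqrt L\le\kappa+L^{-1/2}$.

The first claim in (i) is Theorem \ref{thm:mon} at $\rho^2=L^{1/3}$. For the second, we may assume $s_0>0$. The AM--GM inequality gives $2\beta/\sqrt{L+6}+\beta^{-2}\ge3(L+6)^{-1/3}$, and so
\[
U^{-1}=s_0^{-2}+\beta^{-2}\ge1+2\kappa_-+\beta^{-2}\ge1+3(L+6)^{-1/3}-8L^{-1/2}.
\]
Since also $U\le1$, we get $U\le1-3L^{-1/3}+O(L^{-1/2})$.

\paragraph{Concave penalties.}
Theorem \ref{thm:upper}(b) and (d), with $g=0$ in place of (b) if $\kappa_-=0$, give an error at most
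\begin{equation}\label{eq:concup}
\min\{\Rlin,\ (1-\kappa_-^2)_+\}+2/L .
\end{equation}
If $\beta\le L^{1/6}$, then $\kappa\le L^{-1/3}$, and \eqref{eq:c2} follows from \eqref{eq:c1} and \eqref{eq:concup}. If $\beta>L^{1/6}$, then $\Rlin=1-O(L^{-1/3})$, and \eqref{eq:c2} follows from Theorem \ref{thm:conc}, \eqref{eq:kappa} and \eqref{eq:concup}.

The first claim in (ii) is Theorem \ref{thm:conc} at $\beta^4=5L$. For the second, use the first term of the minimum in \eqref{eq:concup} when $\beta\le L^{1/4}$, and the second term otherwise. \qed

\section{Proof of Theorem \ref{thm:order}}

\subsection{Part (a)}

Write $R=R(\hw)$. Let $t_{\min}\le D$ be the smallest distance among $\hw_{I_1},\dots,\hw_{I_k}$. By monotonicity, $\E g(t_{\min},\dots,t_{\min})\le\Pen(\hw)$. Averaging Lemma \ref{lem:compare} at $u=t_{\min}$ therefore gives
\[
\|\hw-z\|_m^2\le\E(D-t_{\min})^2\le D^2-D\,\E t_{\min}\le1+\beta^2-\E t_{\min}+o(1).
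\]
The left side is at least $(\|e\|_m-\sqrt R)^2\ge1-2\sqrt R-o(1)$.

With probability $\pi_k$, the $I_p$ fall in distinct clusters. On this event,
\[
t_{\min}\ge\beta-\Big(2\sum_p\|\hw_{I_p}-\omega^*_{I_p}\|^2\Big)^{1/2},
\]
and conditionally on it each $I_p$ is still uniform. Jensen's inequality gives $\E t_{\min}\ge\pi_k(\beta-\sqrt{kR})$. Combining the three bounds yields
\[
(2+\pi_k\sqrt k)\sqrt R\ge\beta(\pi_k-\beta)-o(1).\qquad\qed
\]

\subsection{Part (b)}

We construct a competitor in which each model is a multiple of its own local estimate and whose penalty is almost no larger than that of $\hw$. Since $g$ may be enormous on rare tuples, a high-probability comparison is not enough. We need a stochastic domination, in the spirit of \cite{LSS}, and we prove it directly.

Let $J=\lfloor(L/k)^{1/5}\rfloor$. If $J<10$, the claimed bound is negative. So assume $J\ge10$ and put $x=1/J$. Then
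\[
x\le0.1,\qquad k/L\le x^5,\qquad x\le1.1\,(k/L)^{1/5}.
\]
Averaging $g$ over permutations of the $k$ positions does not change $\Pen$, so we may take $g$ symmetric. The function
\[
\gamma(s_1,\dots,s_k)=g\Big(\big(\sqrt{s_p^2+s_{p'}^2}\big)_{p<p'}\Big)
\]
is then symmetric and nondecreasing on $[0,\infty)^k$.

\paragraph{Step 1: most pairs are nearly orthogonal.}
Put $N=\rho/\sqrt2$. By \eqref{eq:event}, uniformly in $i$ and $j$,
\[
\|z_i\|=N+o(1),\qquad\langle z_i,z_j\rangle\ge-o(1),\qquad\langle z_i,\bar z\rangle=\beta^2/(2L)+o(1).
\]
By Lemma \ref{lem:hull}, the lengths $\ell_i=\|\hw_i\|$ are at most $N+o(1)$, and
\[
\langle\hw_i,\hw_j\rangle\ge-o(1),\qquad\frac1m\sum_j\langle\hw_i,\hw_j\rangle=\frac{\beta^2}{2L}+o(1).
\]
Say that $i$ and $j$ \emph{conflict} if $2\langle\hw_i,\hw_j\rangle>\rho^2x^2$. By Markov's inequality and $\beta<\rho$, for large $m$ each device conflicts with a fraction at most $1/(Lx^2)$ of the devices.

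Put $r_i=(\ell_i-\rho x)_+$. If $i$ and $j$ do not conflict, then
\begin{equation}\label{eq:radii}
t_{ij}^2\ge(\ell_i^2+\ell_j^2-\rho^2x^2)_+\ge r_i^2+r_j^2 .
\end{equation}

\paragraph{Step 2: a lower bound on $\Pen(\hw)$.}
Number the devices so that $r_1\le\dots\le r_m$. Define $\nu(u)=r_{\lceil mu\rceil}$ for $0<u\le1$, and $\nu(u)=0$ for $u\le0$. Generate $I_p=\lceil mU_p\rceil$ from independent uniform variables $U_p\in(0,1]$. Let $C_p\in\{0,\dots,J-1\}$ be the bin with $C_px<U_p\le(C_p+1)x$, so that $r_{I_p}\ge\nu(C_px)$.

Call position $p$ \emph{spoiled} if $I_p$ conflicts with $I_{p'}$ for some $p'\ne p$. Given all the bins, the $I_p$ are independent, and each has a law bounded by $J$ times the uniform law. Given the bins and any of the other indices, the probability that $I_p$ conflicts with one of those indices is thus at most $kJ/(Lx^2)\le x^2$. Consequently, given the bins, the expected number of spoiled positions is at most $kx^2$. Exposing the indices one at a time also shows that no position is spoiled with probability at least $(1-x^2)^k$.

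Let $W\sim{\rm Bin}(k,x)$ count the positions in the top bin. Given the bins, the event that at most $W$ positions are spoiled has probability at least
\[
\phi(W)=\max\Big\{(1-x^2)^k,\ 1-\frac{kx^2}{W+1}\Big\}.
\]
By \eqref{eq:radii}, the value of $g$ on the tuple is at least $\gamma$ evaluated at the vector $(\nu(C_px))_p$ with its spoiled entries set to zero. On the event above, this is at least the value obtained by setting the $W$ top-bin entries to zero instead. Indeed, those entries are the largest, and $\gamma$ is symmetric and nondecreasing. The latter value depends only on the bins, so
\[
\Pen(\hw)\ge\E[\phi(W)\Gamma(W)],\qquad\Gamma(w)=\E\,\gamma\big(\nu(C'_1x),\dots,\nu(C'_{k-w}x),0,\dots,0\big),
\]
where the $C'_p$ are independent and uniform on $\{0,\dots,J-2\}$. The function $\Gamma$ is nonnegative and nonincreasing. It is finite because $\Pen(\hw)$ is finite and $\phi>0$.

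\paragraph{Step 3: removing the factor $\phi$.}
Let $W'\sim{\rm Bin}(k,2x)$. We claim that
\begin{equation}\label{eq:dom}
\E[\phi(W)\Gamma(W)]\ge(1-2x)\,\E\Gamma(W').
\end{equation}
Since $\Gamma$ is a nonnegative combination of the indicators $\mathbf 1\{w\le j\}$, it suffices to check \eqref{eq:dom} for each of them.

Suppose first that $j\le kx$. For every $w\le j$,
\[
\frac{\mathbb P(W'=w)}{\mathbb P(W=w)}\le2^w(1-x)^{k-w}\le e^{kx(\log2-1+x)}\le e^{-2kx^2}\le(1-x^2)^k\le\phi(w),
\]
where we used $x\le0.1$. Summing over $w\le j$ proves this case.

Suppose now that $j>kx$. A binomial law has a median between the floor and the ceiling of its mean \cite{Kaas}, so $\mathbb P(W\le j)\ge1/2$. Also, $\E[1/(W+1)]\le1/((k+1)x)$, which gives $\E[1-\phi(W)]\le x$. Hence
\[
\E[\phi(W)\mathbf 1\{W\le j\}]\ge\mathbb P(W\le j)-x\ge(1-2x)\,\mathbb P(W\le j)\ge(1-2x)\,\mathbb P(W'\le j).
\]
This proves \eqref{eq:dom}.

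\paragraph{Step 4: the competitor.}
Let $Y_1,\dots,Y_k$ be independent, with $Y_p=0$ with probability $2x$ and $Y_p=C'_px$ otherwise. Then $\E\Gamma(W')=\E\gamma(\nu(Y_1),\dots,\nu(Y_k))$. For $y>0$,
\[
\mathbb P(Y_1\ge y)\ge\mathbb P(C_1x\ge y)-3x\ge1-y-4x .
\]
So $Y_1$ stochastically dominates $(U_1-4x)_+$.

Put $\tilde r_i=\nu(i/m-5x)$. For $m\ge J$ we have $\tilde r_{I_p}\le\nu(U_p-4x)$, and therefore
\[
\E\gamma(\tilde r_{I_1},\dots,\tilde r_{I_k})\le\E\Gamma(W').
\]
The cosines between the $z_i$ are at least $-\epsilon$ for some nonnegative $\epsilon=o(1)$. Define
\[
\tilde\omega_i=(1+\epsilon)^{-1/2}\,\tilde r_i\,z_i/\|z_i\| .
\]
Then $\|\tilde\omega_{ij}\|^2\le\tilde r_i^2+\tilde r_j^2$ for all $i,j$. Steps 2 and 3 now give $(1-2x)\Pen(\tilde\omega)\le\Pen(\hw)$.

By optimality, $\Phi_g(\hw)\le(1-2x)\Phi_g(\tilde\omega)+2x\Phi_g(\omega^{(0)})$. Cancelling the penalties and using $\Phi_g(\omega^{(0)})=V$, we obtain
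\begin{equation}\label{eq:losscomp}
\|\hw-z\|_m^2\le\|\tilde\omega-z\|_m^2+2x\rho^2+o(1).
\end{equation}

\paragraph{Step 5: conclusion.}
We have $0\le\tilde r_i\le\ell_i$ and
\[
\frac1m\sum_i\tilde r_i\ge\int_0^1\nu(u-5x)\,du\ge\frac1m\sum_ir_i-5xN-o(1).
\]
Since $(N-\tilde r_i)^2-(N-\ell_i)^2\le2N(\ell_i-\tilde r_i)$, it follows that
\[
\|\tilde\omega-z\|_m^2\le\frac2m\sum_i(N-\ell_i)^2+4N(\rho x+5xN)+o(1).
\]
Let $\hw_i^\perp$ be the component of $\hw_i$ orthogonal to $z_i$. Because $\ell_i\le N+o(1)$,
\[
\|\hw_i-z_i\|^2\ge\|\hw_i^\perp\|^2+(\|z_i\|-\ell_i)_+^2\ge\|\hw_i^\perp\|^2+(N-\ell_i)^2-o(1).
\]
Inserting both bounds into \eqref{eq:losscomp} gives
\[
\|\hw^\perp\|_m^2\le(12+2\sqrt2)\,x\rho^2+o(1)\le15x\rho^2+o(1).
\]
The component of $\omega_i^*$ orthogonal to $z_i$ has squared norm $\beta^2/(2\rho^2)+o(1)$. The triangle inequality therefore yields
\[
\sqrt{R(\hw)}\ge\beta/\rho-\rho\sqrt{15x}-o(1)\ge\sqrt{\Rlin}-5\rho\,(k/L)^{1/10}-o(1).
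\]
Finally, $\beta/\rho\ge1-\rho^{-2}$. Taking $\rho^2=(L/k)^{1/15}$ gives $\sqrt{R(\hw)}\ge1-6(k/L)^{1/15}-o(1)$, which implies the last claim. \qed

\subsection{Part (c)}

Let $k=L+1$. Set $g=\infty$ if all its arguments are positive, and $g=0$ otherwise. This function is nondecreasing and lower semicontinuous. The penalty is zero when $\omega$ takes at most $L$ distinct values, and it is infinite otherwise.

Thus $\omega^*$ is feasible, and the $d\times m$ matrix $H=\hw-\omega^*$ has rank at most $2L$. Optimality gives
\[
\|H\|_F^2\le2\langle e,H\rangle\le2\sqrt{2L}\,\|e\|_{\rm op}\|H\|_F .
\]
By \eqref{eq:op},
\[
R(\hw)=\frac2m\|H\|_F^2\le\frac{16L}m\|e\|_{\rm op}^2\le64L\Big(\frac1m+\frac1d\Big).\qquad\qed
\]

\end{document}
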